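# END PROCEDURES AND A SHARP ORDER BARRIER FOR MULTISTEP APPROXIMATIONS TO UNCONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is determined how much of the order of a multistep formula can be kept in a smooth, coercive, unconstrained control problem by redesigning its first and last steps. Each evaluation of the dynamics carries its own free control, and at most $m$ stages are solved for simultaneously ($m=0$ for explicit schemes). No scheme has order above $2m+5$ if its weights, and the nonzero distances from its nodes to the final time, are bounded below by a multiple of the step $h$. Conversely, every strongly stable multistep formula of order $\kappa\ge 2m+3$, explicit if $m=0$, has end procedures that give order $\min\{\kappa,2m+5\}$. This order holds for the cost and, outside boundary layers, for the state, costate and control. In particular there is an explicit fifth order scheme with one evaluation per step, although explicit Runge–Kutta methods with equal steps cannot exceed order four. The effect of changing only the final quadrature is also determined for formulas of order at least three with a nonnegative implicit coefficient.

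## 1. Introduction

This paper concerns multistep approximations to the control problem

$$\text{minimize }\{\Phi(x(1)):\ \dot x=f(t,x,u),\ x(0)=z\},\tag{1}$$

where $x$ and $u$ are vector valued, $u$ is unconstrained, and $f$ and $\Phi$ are infinitely differentiable. An integral cost is included by adding a state component. With $H=p^Tf$, the necessary conditions are

$$\dot x=f,\quad x(0)=z,\qquad \dot p=-H_x,\quad p(1)=\nabla\Phi(x(1)),\qquad H_u=0.\tag{2}$$

The problem is called *regular* if (2) has a smooth solution $(x^*,u^*,p^*)$ along which, for some $c>0$ and all $v\in L^2$,

$$Q(v)=\xi(1)^T\Phi_{xx}\xi(1)+\int_0^1(\xi^TH_{xx}\xi+2\xi^TH_{xu}v+v^TH_{uu}v)\,dt\ \ge\ c\int_0^1|v|^2dt,\tag{3}$$

where $\dot\xi=f_x\xi+f_uv$ and $\xi(0)=0$.

Hager [5] replaced the differential equation by a multistep formula and minimized over the grid values of the control. His estimate for the control error has order at most three, however accurate the formula, and his computations showed the same limit. The loss occurs at $t=1$, where the discrete necessary conditions start the costate integration inaccurately. He concluded that one-step schemes are the choice beyond third order. Their theory was developed by Hager [6] and by Bonnans and Laurent-Varin [3]. The discrete costates of multistep formulas were studied further in [1], [2], [13].

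For an initial value problem the ends of the interval do not limit the order, since an accurate enough explicit starting procedure can always be found. This suggests a question. *How much order can be recovered in* (1) *by redesigning the first and last steps, and how implicit must these steps be?*

The closest earlier work is that of Lang and Schmitt [10], [11], who equip implicit Peer methods with special first and last steps. The methods of [11] have orders $(3,3)$ and $(4,3)$ for state and costate. They give up triangular form in the end steps, because the first stage of a triangular step has local order at most two. It turns out that such a stage is far less harmful than its local order suggests.

Suppose that every evaluation of $f$ has its own free control, and that at most $m$ stages are solved for simultaneously. Section 2 shows that the order is at most $2m+5$ unless the scheme is graded, in a sense defined there. Sections 3 and 4 show that this bound is attained. Every strongly stable formula of order $\kappa\ge2m+3$, explicit if $m=0$, reaches order $\min\{\kappa,2m+5\}$ with one control per grid point. The order refers to the cost and to all variables away from the endpoints. Table 1 summarizes the results.

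TABLE 1. *Orders for regular problems with free stage controls*

| | Explicit | Diagonally implicit | General $m$ |
|---|---|---|---|
| Runge–Kutta, equal steps: upper bound | 4 | 6 | $2m+4$ |
| Any ungraded scheme: upper bound | 5 | 7 | $2m+5$ |
| Multistep with end procedures: attained | 5 | 7 | $2m+5$ |

Section 4 also treats the smallest possible change to the scheme of [5], in which the formula runs to the last grid point and only the final quadrature is altered. Within the family considered there, at most one quadrature can exceed third order, and it is found in closed form.

Several ingredients are borrowed. The bounds 4 and 6 are classical for Runge–Kutta methods with positive weights [9], [7], and §2 uses the same sum of squares mechanism. The transformed costate is that of [5], [6]. Starting weights fixed by exactness conditions go back at least to Lubich [12], and positive end corrections of the trapezoidal rule are studied in [4]. Hicken and Zingg [8] show how adjoint consistency lets functionals converge faster than a boundary closure would suggest.

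## 2. Marching schemes and the order barrier

After intermediate quantities are eliminated, multistep, Runge–Kutta and Peer discretizations, together with their end procedures, take the form

$$Y_i=z+\sum_j a_{ij}F_j,\qquad F_j=f(t_j,Y_j,U_j),\qquad y=z+\sum_jb_jF_j.\tag{4}$$

The discrete problem is to minimize $\Phi(y)$ subject to (4), with all the $U_j$ free. The *weights* $b_j$ are assumed positive. This is forced: for $\dot x=u^2$, $z=0$ and $\Phi(x)=x$, the discrete cost is $\sum b_jU_j^2$, which otherwise has no strict minimizer.

The scheme is *$m$-implicit* if $A=(a_{ij})$ is block lower triangular and each diagonal block either has at most $m$ rows or is a $1\times1$ zero. Thus $m=0$ means explicit and $m=1$ means diagonally implicit.

Put $\langle v,v'\rangle=\sum b_iv_i^Tv_i'$, and write $\langle1,v\rangle=\sum b_iv_i$ also for vector valued $v$. The adjoint of $A$ is given by $(A^*v)_j=b_j^{-1}\sum_ib_ia_{ij}v_i$. Assign the multiplier $b_i\mu_i$ to the $i$th stage equation and set $P=\nabla\Phi(y)+A^*\mu$. The discrete necessary conditions are then (4) and

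$$P=\nabla\Phi(y)+A^*H_x,\qquad H_u=0,\tag{5}$$

with $H$ evaluated at $(t_j,Y_j,U_j,P_j)$. Functions of $t$ are identified with their values at the nodes. The state and costate *defects* of a function $g$ are

$$(Rg)_i=(Ag)_i-\int_0^{t_i}g,\qquad (Sg)_j=(A^*g)_j-\int_{t_j}^1g.\tag{6}$$

The barrier comes from the following test problem, in which all initial values are zero and $k$ runs from $0$ to $m+1$:

$$\text{minimize }\ \frac12\int_0^1\Big(v^2+\sum_ku_k^2\Big)dt+(1+\eta(1))\,\xi(1),\tag{P$_m$}$$

$$\dot x_k=u_k,\qquad\dot\eta=v,\qquad\dot\xi=\sum_k\Big[(1-t)^kx_k-\frac{(1-t)^{k+1}}{k+1}u_k\Big].$$

The last right side is the derivative of $-\sum_k(1-t)^{k+1}x_k/(k+1)$, so $\xi(1)=0$ for every control. Hence (P$_m$) is regular, and its optimal controls and optimal cost are zero. When $t_i=\sum_ja_{ij}$, adjoining $t$ as a state makes the problem autonomous without changing its discretization.

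Define $d_{kj}=(S(1-t)^k)_j$, $D=\sum_{k,j}b_jd_{kj}^2$ and $B=\sum b_j$. The discrete cost for (P$_m$) is exactly

$$\tfrac12\langle U,U\rangle+\tfrac12\langle V,V\rangle+(1+\langle1,V\rangle)\langle d,U\rangle.$$

Suppose that it has a local minimizer, and put $\vartheta=1+\langle1,V\rangle$ there. Stationarity gives $U=-\vartheta d$, $V_j=\vartheta D$ and $\vartheta(1-BD)=1$. In the direction $(U,V)=(-d,D)$ the quadratic part of the cost equals $\frac12D(1-BD)$, which must be nonnegative. Therefore

$$\vartheta\ge1,\qquad U=-\vartheta d,\qquad V_j=\vartheta D,\qquad \text{discrete cost}=-\tfrac12\vartheta D.\tag{7}$$

**THEOREM 2.1.** *Consider an $m$-implicit scheme with positive weights and with at least one node different from $1$. Put*

$$\delta=\min\{1,\ |1-t_i|:t_i\ne1\},\qquad b_{\min}=\min_i b_i,\qquad c_m=\frac{2^{-m}}{(m+1)(m+2)}.$$

*At any local minimizer of the discretization of* (P$_m$), *the error in the cost is at least $\frac12c_m^2b_{\min}\delta^{2m+4}$. The error in $v$ is at least $c_m^2b_{\min}\delta^{2m+4}$ at every node, and the largest error in $u$ is at least $c_m\delta^{m+2}$.*

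*Proof.* Let $\tau_i=1-t_i$. Take the last diagonal block that contains a stage with $\tau_i\neq0$. Among the stages of this block with $\tau_i\ne0$, let $j$ minimize $|\tau_i|$. Define

$$\psi(\tau)=\tau\prod_l(1-\tau/\tau_l),$$

where $l$ runs over the stages of the block with $\tau_l\ne0$. If the block is a $1\times1$ zero, the product is omitted. In either case it has at most $m$ factors.

Whenever $a_{ij}\ne0$, stage $i$ lies in this block or a later one, and $\psi(\tau_i)=0$. So for $g(t)=\psi(1-t)$ we have $(A^*g)_j=0$, and

$$|(Sg)_j|=\tau_j^2\int_0^1s\prod_l\Big(1-\frac{s\tau_j}{\tau_l}\Big)ds\ \ge\ \tau_j^2\int_0^1s(1-s)^m ds\ \ge\ \frac{\delta^2}{(m+1)(m+2)}.\tag{8}$$

The absolute values of the coefficients of $\psi$ sum to at most $(2/\delta)^m$. Hence $|d_{kj}|\ge c_m\delta^{m+2}$ for some $k\le m+1$, and (7) gives all three assertions. □

A family of schemes is called *ungraded* if $b_{\min}\ge ch$ and $\delta\ge ch$ for a fixed $c>0$. For such a family the cost and the control at any node have order at most $2m+5$, and the control in the maximum norm has order at most $m+2$. In particular, the second order control error found in [5] for explicit one-step schemes cannot be improved by any ungraded explicit scheme.

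A one-step method repeats the defect (8) in every step, and so loses one more order.

**COROLLARY 2.1.** *An $m$-implicit Runge–Kutta method with positive weights, used with equal steps $h$, cannot have cost error $o(h^{2m+4})$ on every regular problem.*

*Proof.* The problems $\dot x=t^k+u^2$, $\Phi(x)=x$, show that its quadrature would have to be exact for degree $m+1$. In a step ending at $T$, choose $j$ and $\psi$ as above with $\tau_i=T-t_i$, and let $g(t)=\psi(T-t)$. Stages $i$ in later steps have $a_{ij}=b_j$, so they contribute exactly $\int_T^1g$ to $(A^*g)_j$. The computation in (8) therefore gives $|(Sg)_j|\ge ch^2$. The coefficients of $g$ in powers of $1-t$ are $O(h^{-m})$. Thus each step contains a stage with some $|d_{kj}|\ge c'h^{m+2}$. It follows that $D\ge c''h^{2m+4}$, and (7) applies. □

## 3. Schemes with boundary layers

Let $t_i=ih$ for $0\le i\le N$, where $(N+\theta)h=1$ and $\theta\ge0$ is fixed. Fix integers $q\ge1$ and $\nu$ with

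$$2q+1\le\nu\le2q+3.$$

Below, $C$ and $\gamma\in(0,1)$ are independent of $h$ and of the grid indices. They may change from line to line and may depend on the smooth functions involved. The following is assumed.

**(A1)** The ratios $b_i/h$ lie between two positive constants, $\sum_{j\le i}b_j=t_i+O(h)$, and $\langle1,g\rangle=\int_0^1g+O(h^\nu)$ for smooth $g$.

**(A2)** $|a_{ij}/b_j-1_{\{j<i\}}|\le C\gamma^{|i-j|}$.

**(A3)** For smooth $g$,

$$(Rg)_i=O(h^\nu+h^{q+1}\gamma^i)\quad(i\le N-q),\qquad (Sg)_j=O(h^\nu+h^{q+1}\gamma^{N-j})\quad(j\ge q).$$

The term containing $\gamma$ is absent from the first estimate if $g$ agrees near $0$ with a polynomial of degree less than $q$. It is absent from the second if $g$ does so near $1$.

A defect of size $h^{q+1}$ in a few stages would ordinarily cause an error $h^{q+2}$ everywhere. The analysis shows that its first order effect cancels, leaving a quadratic effect of size $h\cdot h^{2q+2}$.

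Put $n_i=\min\{i,N-i\}$. Let $\mathcal L_s$ be the class of families of grid functions $v$, indexed by $h$, whose components satisfy

$$|v_i|\le C(h^\nu+h^s\gamma^{n_i}),\qquad\langle g,v\rangle=O(h^\nu)\ \text{ for every smooth }g.$$

This class is preserved by multiplication by smooth functions, and it contains every family that is uniformly $O(h^\nu)$. Fix a smooth $\chi$ with $\chi=1$ for $t\le\frac13$ and $\chi=0$ for $t\ge\frac23$.

*Step 1. For smooth $\varphi$, both $R\varphi$ and $S\varphi$ belong to $\mathcal L_{q+1}$.* By (6), (A1) and Fubini's theorem,

$$\langle g,R\varphi\rangle-\langle Sg,\varphi\rangle=O(h^\nu)\tag{9}$$

for smooth $g$ and $\varphi$.

Take $g=(1-\chi)(1-t)^k$ with $0\le k<q$. Then $(Sg)_j=O(h^\nu)$ for $j\ge q$ by (A3). The same holds for $j<q$ by (A1) and (A2), since $g$ vanishes near $0$. So (9) gives $\langle g,R\varphi\rangle=O(h^\nu)$. The indices $i\le N-q$ contribute $O(h^\nu)$ to this sum by (A3), whence

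$$\sum_{i>N-q}b_i(1-t_i)^k(R\varphi)_i=O(h^\nu),\qquad0\le k<q.\tag{10}$$

Since $1-t_i=(\theta+N-i)h$, this is a scaled Vandermonde system. It yields $(R\varphi)_i=O(h^{\nu-q})$ for $i>N-q$. As $\nu-q\ge q+1$, the pointwise bound for $R\varphi$ follows.

Now let $g$ be any smooth function and expand it at $1$ to degree $q-1$. By (10) and the bound just obtained, $\sum_{i>N-q}b_ig(t_i)(R\varphi)_i=O(h^\nu)$. Together with (A3) this shows that

$$\langle g,R\varphi\rangle=O(h^\nu)\quad\text{if $g$ or $\varphi$ vanishes near }0.$$

The same argument at the other end gives the pointwise bound for $S$, and gives $\langle Sg,\varphi\rangle=O(h^\nu)$ if $g$ or $\varphi$ vanishes near $1$. Write $g=\chi g+(1-\chi)g$ and apply (9) to the first part. Then $\langle g,R\varphi\rangle=O(h^\nu)$ for all smooth $g$ and $\varphi$. By (9) the same holds for $\langle Sg,\varphi\rangle$.

*Step 2. If $s\ge q+1$, then $A$ and $A^*$ map $\mathcal L_s$ into $\mathcal L_{s+1}$.* Let $v\in\mathcal L_s$. By (A2) and the inequality $|i-j|+n_j\ge n_i$,

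$$(Av)_i=\sum_{j<i}b_jv_j+O(h^\nu+h^{s+1}\gamma^{n_i}).$$

Also $\sum_{j<N/2}b_jv_j=\langle\chi,v\rangle+O(h^\nu)=O(h^\nu)$. The terms with $j$ between $i$ and $N/2$ sum to $O(h^\nu+h^{s+1}\gamma^{n_i})$. This proves the pointwise bound.

For smooth $g$, Step 1 gives

$$\langle g,Av\rangle=\Big\langle\int_t^1g,\ v\Big\rangle+\langle Sg,v\rangle=O(h^\nu)+O(h^{q+s+2})=O(h^\nu),$$

because $q+s+2\ge2q+3\ge\nu$. The proof for $A^*$ is the same with the ends interchanged.

*Step 3. Stability.* Concentrating $v$ on short intervals in (3) shows that $H_{uu}$ is uniformly positive definite along the solution. Near the solution, therefore, $H_u=0$ defines a smooth function $u=\upsilon(t,x,p)$. Let $G_1$ and $G_2$ denote $f$ and $H_x$ after this substitution. With $Z=(Y,P)$, the equations (4) and (5) become $Z=T_h(Z)$, where

$$T_h(Z)=\big(z+AG_1,\ \ \nabla\Phi(z+\langle1,G_1\rangle)+A^*G_2\big).$$

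Let $Z^*$ consist of the grid values of $(x^*,p^*)$, and put $K=T_h'(Z^*)$.

Divide $[0,1]$ into consecutive intervals with lengths proportional to $b_0,\dots,b_N$, and identify grid functions with step functions. By (A1) and (A2), $K$ is an integral operator whose kernel is bounded uniformly in $h$. The kernel converges almost everywhere, hence in $L^2$. The limit operator $K_0$ is obtained by replacing $A$, $A^*$ and $\langle1,\cdot\rangle$ with $\int_0^t$, $\int_t^1$ and $\int_0^1$.

Suppose that $(\xi,\lambda)=K_0(\xi,\lambda)$, and put $v=\upsilon_x\xi+\upsilon_p\lambda$. Then $\xi(0)=0$, $\lambda(1)=\Phi_{xx}\xi(1)$, and

$$\dot\xi=f_x\xi+f_uv,\qquad-\dot\lambda=H_{xx}\xi+H_{xu}v+f_x^T\lambda,\qquad H_{ux}\xi+H_{uu}v+f_u^T\lambda=0.$$

Integrating the derivative of $\lambda^T\xi$ gives $Q(v)=0$. So $v=0$, and then $\xi=0$ and $\lambda=0$.

Since $K_0$ is compact, $I-K_0$ is invertible on $L^2$. Since $K\to K_0$ in norm, $(I-K)^{-1}$ is uniformly bounded on $L^2$ for small $h$. The kernel bound makes $K$ uniformly bounded from $L^2$ to $L^\infty$. The identity $(I-K)^{-1}=I+K(I-K)^{-1}$ then bounds $(I-K)^{-1}$ uniformly in the maximum norm.

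**THEOREM 3.1.** *Suppose that* (1) *is regular and that* (A1)–(A3) *hold. For small $h$, the discrete problem has a strict local minimizer which, with its costate, satisfies*

$$\begin{gathered}|Y_i-x^*(t_i)|+|U_i-u^*(t_i)|+|P_i-p^*(t_i)|\le C\big(h^\nu+h^{q+1}\gamma^{\min\{i,N-i\}}\big),\\ |y-x^*(1)|+|\Phi(y)-\Phi(x^*(1))|\le Ch^\nu.\end{gathered}\tag{11}$$

*Proof.* The residual $\rho=T_h(Z^*)-Z^*$ equals $(RG_1,SG_2)+O(h^\nu)$, with $G_1$ and $G_2$ evaluated along the exact solution. It lies in $\mathcal L_{q+1}$ by Step 1.

By Step 2, $K$ maps $\mathcal L_s$ into $\mathcal L_{s+1}$ for $s\ge q+1$. Here the term of $K$ that contains $\langle1,\cdot\rangle$ is $O(h^\nu)$ by the definition of $\mathcal L_s$. Hence

$$e=\sum_{l=0}^{\nu-1}K^l\rho\in\mathcal L_{q+1},\qquad\rho+Ke-e=K^\nu\rho=O(h^\nu).$$

By (A2), $|a_{ij}|\le Cb_j$ and $|b_ia_{ij}/b_j|\le Cb_i$. Taylor's theorem therefore gives, in the maximum norm,

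$$T_h(Z^*+e)-T_h(Z^*)-Ke=O(\langle e,e\rangle)=O(h^{2q+3}+h^{2\nu})=O(h^\nu).$$

Thus $Z^*+e$ satisfies $Z=T_h(Z)$ up to $O(h^\nu)$.

The derivative $T_h'$ is Lipschitz continuous near $Z^*$ in the maximum norm, uniformly in $h$. By Step 3, the map $Z\mapsto Z+(I-K)^{-1}(T_h(Z)-Z)$ has Lipschitz constant at most $\frac12$ on a ball about $Z^*$ of radius independent of $h$. So it has a fixed point $Z=Z^*+e+O(h^\nu)$. In particular $Z-Z^*\in\mathcal L_{q+1}$, and setting $U_i=\upsilon(t_i,Z_i)$ gives the first line of (11). The second follows from

$$y-x^*(1)=\langle1,G_1'(Z^*)(Z-Z^*)\rangle+O(\langle Z-Z^*,Z-Z^*\rangle)+O(h^\nu).$$

It remains to check minimality. The tangent space of the constraints is given by $\xi=A(f_x\xi+f_uv)$. On it, the Hessian of the Lagrangian is the form (3), with the integral replaced by $\langle1,\cdot\rangle$ and $\xi(1)$ replaced by $\langle1,f_x\xi+f_uv\rangle$. The coefficients converge uniformly to those of (3), and $A$ converges to $\int_0^t$ in the $L^2$ operator norm. Hence $(I-Af_x)^{-1}$ exists for small $h$ and converges in norm, and the Hessian equals $Q(v)+o(1)\|v\|_{L^2}^2$. It is positive definite for small $h$, so the stationary point is a strict local minimizer. □

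## 4. Multistep schemes

Consider the formula

$$\sum_{l=0}^r\alpha_lY_{i-l}=h\sum_{l=0}^r\beta_lF_{i-l},\qquad\alpha_0\ne0,\tag{12}$$

and put $\alpha(\zeta)=\sum\alpha_l\zeta^l$ and $\beta(\zeta)=\sum\beta_l\zeta^l$. It has order $\kappa$ if $\alpha(e^{-\sigma})=\sigma\beta(e^{-\sigma})+O(\sigma^{\kappa+1})$. It is assumed to be *strongly stable*: the only zero of $\alpha$ in $|\zeta|\le1$ is a simple zero at $1$. Write

$$W(\zeta)=\beta(\zeta)/\alpha(\zeta)=\sum_{n\ge0}w_n\zeta^n,$$

with $w_n=0$ for $n<0$. The formula is explicit exactly when $w_0=0$.

**End rules.** A sequence $(\omega_n)_{n\ge0}$ is an *end rule of order $\nu$ with offset $\theta$* if $\omega_n=1+O(\gamma^n)$ and

$$\sum_{n\ge0}\omega_ne^{-(n+\theta)\sigma}=\sigma^{-1}+O(\sigma^{\nu-1})\qquad(\sigma\downarrow0).\tag{13}$$

By the generating function of the Bernoulli polynomials, (13) is equivalent to

$$\sum_{n\ge0}(\omega_n-1)(n+\theta)^k=\frac{B_{k+1}(\theta)}{k+1},\qquad0\le k\le\nu-2.\tag{14}$$

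Strong stability and order $\kappa$ make $w$ an end rule of order $\kappa$ with offset $0$.

For every $\nu\ge2$ there is a *positive* end rule with offset $0$ that equals $1$ from some index on. Take $\omega_0=\frac12+\epsilon_0$ and $\omega_{lJ}=1+\epsilon_l$ for $1\le l\le\nu-2$, with all other terms equal to $1$. Then (14) reads $\sum\epsilon_l=0$ and $\sum\epsilon_ll^k=J^{-k}B_{k+1}(0)/(k+1)$ for $1\le k\le\nu-2$. The solution is $O(1/J)$, so a large integer $J$ suffices.

**LEMMA 4.1.** *Let $\omega,\omega'$ be end rules of order $\nu$ with offsets $\theta,\theta'\ge0$. Put $s_j=(j+\theta)h$ and $T=(i+\theta+\theta')h\le1$. If $\varphi$ is smooth and $\varphi(t)=O(t^k)$ at $0$, then*

$$h\sum_{j=0}^i\omega_j\omega'_{i-j}\varphi(s_j)=\int_0^T\varphi+O(h^\nu+h^{k+1}\gamma^i).$$

*The term $h^\nu$ is absent if $\varphi=t^k$ with $k\le\nu-2$.*

*Proof.* In the first case extend $\varphi$ smoothly with compact support. In both cases $|\varphi(t)|\le C|t|^k$ on the whole line. The sum differs from

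$$h\sum_{j=0}^i\varphi(s_j)+h\sum_{j\ge0}(\omega_j-1)\varphi(s_j)+h\sum_{n\ge0}(\omega_n'-1)\varphi(s_{i-n})\tag{15}$$

by at most $Ch\sum_{j\in\mathbb Z}\gamma^{\max\{i,|j|\}}|\varphi(s_j)|$, which is $O(h^{k+1}\gamma^i)$ after enlarging $\gamma$. By the Euler–Maclaurin formula, the first term of (15) equals

$$\int_0^T\varphi-\sum_{l=0}^{\nu-2}\frac{h^{l+1}}{(l+1)!}\Big[B_{l+1}(\theta)\varphi^{(l)}(0)+(-1)^lB_{l+1}(\theta')\varphi^{(l)}(T)\Big]+O(h^\nu).$$

Expand the other two terms of (15) at $0$ and at $T$. By (14) they cancel the sum over $l$ up to $O(h^\nu)$. For polynomials of degree at most $\nu-2$ these expansions are exact. □

**End procedures.** Let $\kappa\ge2m+3$, $q=m+1$ and $\nu=\min\{\kappa,2m+5\}$, so that $2q+1\le\nu\le2q+3$. Choose a positive end rule $\omega$ of order $\nu$ and offset $0$, with $\omega_n=1$ for $n\ge M$, where $M\ge q$.

For $i\ge0$ set $L_{ij}=w_{i-j}$ when $j\ge q$. Determine $L_{i0},\dots,L_{i,q-1}$ from the Vandermonde system

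$$\sum_{j\ge0}L_{ij}\,\omega_j\,j^k=\omega_i\,\frac{i^{k+1}}{k+1},\qquad0\le k<q.\tag{16}$$

Lemma 4.1 gives $\sum_jw_{i-j}\omega_jj^k=i^{k+1}/(k+1)+O(\gamma^i)$ for these $k$. Subtracting this from (16) shows that

$$L_{ij}=w_{i-j}+O(\gamma^i),\qquad j<q.\tag{17}$$

Let $h=1/N$ with $N$ large. Define $\Lambda_{ij}=L_{ij}$ for $i\le N-q$, and $\Lambda_{ij}=L_{N-j,N-i}$ for $j\ge q$. Where both definitions apply they give $w_{i-j}$. In the remaining corner put $\Lambda_{ij}=1$. The scheme is

$$a_{ij}=h\,\Lambda_{ij}\,\frac{\omega_j}{\omega_i},\qquad b_j=h\,\omega_j\,\omega_{N-j}.\tag{18}$$

Since $\Lambda_{ij}=\Lambda_{N-j,N-i}$, it satisfies

$$b_ia_{ij}/b_j=a_{N-j,N-i},\qquad b_j=b_{N-j}.\tag{19}$$

These are the symmetry conditions (38)–(39) of [5]. There they were imposed on a single Runge–Kutta step, while here they hold for the whole interval.

**THEOREM 4.1.** *Let* (12) *be strongly stable of order $\kappa\ge2m+3$, and explicit if $m=0$. Then* (18) *is an ungraded $m$-implicit scheme whose stages satisfy* (12) *for $M+r\le i\le N-m-1$. For every regular problem and all small $h$, the discrete problem has a strict local minimizer satisfying* (11) *with*

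$$\nu=\min\{\kappa,2m+5\},\qquad q+1=m+2.$$

*If $\kappa\ge2m+5$, no ungraded $m$-implicit scheme improves either exponent on all regular problems.*

*Proof.* Nonzero entries above the diagonal occur only in the first and last $q\times q$ blocks. Row $0$ vanishes by (16), and column $N$ vanishes by (19). So stages $0$ and $N$ are explicit, stages $1,\dots,m$ form one block, and stages $N-m,\dots,N-1$ form another. All other diagonal entries equal $hw_0$. The scheme is therefore $m$-implicit, and it is plainly ungraded.

Let $M+r\le i\le N-q$. For $j\ge q$, the identity $\alpha W=\beta$ gives

$$\sum_l\alpha_la_{i-l,j}=h\omega_j\beta_{i-j}=h\beta_{i-j},$$

where $\beta_l=0$ outside $0\le l\le r$. By (16), the rows $i-r,\dots,i$ integrate polynomials of degree less than $q$ exactly, and (12) is also exact for these integrands. Hence $\sum_{j<q}\big(\sum_l\alpha_la_{i-l,j}\big)t_j^k=0$ for $k<q$, and the inner sums vanish. Since $\sum\alpha_l=0$, this proves (12).

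Assumption (A1) follows from Lemma 4.1 with $i=N$ and $k=0$. For (A2), note that $a_{ij}/b_j=\Lambda_{ij}/(\omega_i\omega_{N-j})$. When $j\le i$, each of the three factors is $1+O(\gamma^{i-j})$, by (17) and because $i$ and $N-j$ are at least $i-j$. When $j>i$, the entry is bounded, and it vanishes unless $j-i<q$.

For (A3), let $i\le N-q$ and subtract from $g$ its Taylor polynomial of degree $q-1$ at $0$. By (16) this does not change $(Rg)_i$. The remainder $\varphi$ is $O(t^k)$ with $k=q$. If $g$ agrees near $0$ with a polynomial of degree less than $q$, we may take $k=\nu$. By (17) and Lemma 4.1,

$$(A\varphi)_i=\frac1{\omega_i}\Big[\int_0^{t_i}\varphi+O(h^\nu+h^{k+1}\gamma^i)\Big].$$

Moreover $(\omega_i^{-1}-1)\int_0^{t_i}\varphi=O(h^{k+1}\gamma^i)$. This proves the estimate for $R$, and (19) turns it into the estimate for $S$.

Theorem 3.1 now gives (11), and Theorem 2.1 gives the last assertion. □

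The Adams–Bashforth formulas are explicit, strongly stable and of arbitrary order. Thus the barrier $2m+5$ is attained for every $m$.

**Changing only the final quadrature.** Let $\kappa\ge3$ and $w_0\ge0$. Take $q=1$ and $\nu=\min\{\kappa,5\}$, and keep the explicit start defined by (16). The formula (12) is now used up to and including $i=N$. Choose a fixed $\theta\ge0$ and a fixed positive sequence $\pi_n$ with limit $1$, and set

$$(N+\theta)h=1,\qquad a_{ij}=hL_{ij}\,\omega_j/\omega_i\quad(0\le i,j\le N),\qquad b_j=h\,\omega_j\,\pi_{N-j}.\tag{20}$$

Apart from the start, the choice $y=Y_N$ of [5] corresponds to $\theta=0$ and $\pi=w$. The correct choice turns out to be

$$\theta=w_0,\qquad\sum_{n\ge0}\pi_n\zeta^n=\frac1{1-\zeta}\exp\sum_{n\ge1}\frac{(w_n-1)(\zeta^n-1)}{n}.\tag{21}$$

An exponential formula of this kind is familiar from the theory of random walks [14].

**THEOREM 4.2.** *Let* (12) *be strongly stable of order $\kappa\ge3$ with $w_0\ge0$, and consider the schemes* (20) *for small $h$.*

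(i) *Unless* (21) *holds, every discrete local minimizer for* (P$_0$) *has cost error at least $ch^3$, for some $c>0$.*

(ii) *If the numbers $\pi_n$ in* (21) *are positive, then with this choice the conclusion of Theorem* 3.1 *holds for every regular problem, with $q=1$ and $\nu=\min\{\kappa,5\}$. They are positive whenever all $w_n\ge0$ and $w_1>0$.*

(iii) *For every choice of $\theta$ and $\pi$, every discrete local minimizer for* (P$_0$) *has cost error at least $ch^5$, for some $c>0$.*

*Proof.* For $j=N-n\ge1$, direct substitution gives

$$(A^*g)_j=\frac h{\pi_n}\sum_{l=0}^n\pi_lw_{n-l}\,g\big(1-(l+\theta)h\big).\tag{22}$$

Since $1-t_j=(n+\theta)h$, the defect $(S1)_j$ is $h$ times a number that depends only on $n$. By (7), the cost error is at least $ch^3$ unless all these numbers vanish, that is, unless

$$(n+\theta)\pi_n=\sum_{l=0}^nw_{n-l}\pi_l\qquad(n\ge0).\tag{23}$$

The case $n=0$ gives $\theta=w_0$. For $\Pi(\zeta)=\sum\pi_n\zeta^n$, the remaining equations say that $\zeta\Pi'=(W-w_0)\Pi$. So $\Pi$ is a multiple of the function in (21). The exponential factor there is analytic in a disc of radius greater than $1$, and it equals $1$ at $\zeta=1$. The coefficients in (21) are therefore $1+O(\gamma^n)$, and the multiple is $1$. This proves (i).

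For (ii), put $E(\sigma)=e^{-\theta\sigma}\Pi(e^{-\sigma})$. Then $E'=-W(e^{-\sigma})E$, so

$$\frac d{d\sigma}\log(\sigma E)=\frac1\sigma-W(e^{-\sigma})=O(\sigma^{\kappa-1}).$$

Since $\sigma E\to1$, it follows that $E=\sigma^{-1}+O(\sigma^{\kappa-1})$. Thus $\pi$ is automatically an end rule of order $\kappa$ with offset $\theta$.

Assumptions (A1), (A2) and the first half of (A3) now follow as in Theorem 4.1. By (23), $(Sg)_j=0$ for constant $g$ and $j\ge1$. Applying Lemma 4.1 to (22) with $\varphi(\tau)=g(1-\tau)-g(1)$, and using $\pi_n^{-1}=1+O(\gamma^n)$, gives the second half of (A3). So Theorem 3.1 applies. The positivity criterion follows by induction from $\pi_0>0$ and $n\pi_n=\sum_{l=1}^nw_l\pi_{n-l}$.

For (iii), assume (21), as we may by (i). If $w_0=0$, the scheme is explicit and ungraded, and Theorem 2.1 applies. If $w_0>0$, then (22) gives $(S(1-t))_N=\frac12w_0^2h^2$, and (7) applies. □

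## 5. Examples and discussion of results

**An explicit scheme of order five.** Take $m=0$, the five-step Adams–Bashforth formula, and Gregory's end rule of order five. The coefficients are listed in Table 2, where $\lambda_i=\omega_0L_{i0}$.

TABLE 2. *Coefficients of the explicit fifth order scheme*

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|---|---|---|
| $720\,w_n$ | 0 | 1901 | −873 | 1743 | 469 | 720 | 720 | 720 | 720 |
| $720\,\omega_n$ | 251 | 897 | 633 | 739 | 720 | 720 | 720 | 720 | 720 |
| $720^2\lambda_n$ | 0 | 645840 | −793677 | 1175988 | −342101 | 344415 | 139446 | 185489 | 180720 |

For $N\ge8$, the scheme (18) reads $Y_0=z$ and

$$Y_i=z+\frac h{\omega_i}\Big(\lambda_iF_0+\sum_{j=1}^{i-1}w_{i-j}\omega_jF_j\Big)\qquad(1\le i<N),$$

$$Y_N=z+\frac h{\omega_0}\sum_{j=0}^{N-1}\lambda_{N-j}\omega_jF_j,\qquad y=z+h\sum_{j=0}^N\omega_j\omega_{N-j}F_j.$$

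For $9\le i<N$ this is the ordinary Adams–Bashforth recursion. The first step is $Y_1=z+hF_0$, an Euler step of full length. Nevertheless, for every regular problem, the cost and the interior values of the state, costate and control are accurate to $O(h^5)$.

**The four-point Adams–Moulton formula.** This fourth order formula gave only third order controls in [5]. Here $w=(\frac9{24},\frac{28}{24},\frac{23}{24},1,1,\dots)$. By (21), the grid should stop at distance $\frac38h$ from the final time, and

$$\sum\pi_n\zeta^n=\frac1{1-\zeta}\exp\Big(\frac{\zeta-1}6-\frac{\zeta^2-1}{48}\Big),\qquad\pi\approx(0.86430,\ 1.00835,\ 1.00235,\ 1.00002,\dots).$$

Theorem 4.2 restores fourth order without changing any of the last steps.

**One-step and multistep schemes compared.** Among ungraded schemes with free stage controls and a given degree of implicitness, multistep schemes attain the highest possible order. They exceed every Runge–Kutta method with equal steps by at least one order, and they use one control per step. The reason is that the unavoidable defect (8) occurs in every step of a one-step method, but only near the ends of the interval for a multistep formula.

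The convergence theorems are local, and their constants depend on derivatives of $f$, so they make no claim about stiff problems. They do not cover weakly stable formulas such as Milne's. The barrier $2m+5$ does not apply to graded schemes or to schemes whose stage controls are tied together.
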